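# Compress-and-Perturb: Private $k$-way Marginals Beyond the $n^{k/4}$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the differentially private release of all $k$-way marginals of $m$ users with $n$ binary features. Up to logarithmic factors and privacy parameters, the perturb-and-project algorithm of Cohen-Addad, d'Orsi, Epasto, Mirrokni and Zhong has average squared error $m\,n^{k/4}$. We give an algorithm with error $O(m\sqrt n)+\tilde O(m^{4/3})$ for every fixed $k$, running in time polynomial in $m$, $n$ and $k$. For $k\ge3$ this is a polynomial improvement essentially throughout the range in which perturb-and-project beats the Gaussian mechanism. A matching lower bound shows that the error is optimal for $m$ up to $n^{3/2}/\mathrm{polylog}\,n$. For $t$-sparse datasets, we reduce the number of users needed for nontrivial accuracy from about $t^{k/2}$ to about $\sqrt t$. The main ingredient is a convex program that learns a subspace nearly containing all slices of a three-way tensor from a few noisy random slices.

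## 1 Introduction

Marginal tables are among the most commonly published summaries of sensitive data, and releasing them is a basic problem in differential privacy (DP). With exponential time, about $\sqrt n$ users suffice to answer all $k$-way marginals on $n$ features accurately [HR10]. Polynomial-time algorithms match this for $k\le2$. For larger $k$, the known guarantees require a power of $n$ that grows with $k$, even when the error is averaged over the queries.

The best of these algorithms for small $k$ add Gaussian noise to the order-$k$ moment tensor of the data and project the result onto a convex relaxation of the set of moment tensors [DNT15, CdEMZ24]. Their error is governed by efficiently certifiable bounds on the injective norm of a Gaussian tensor, which are of order $n^{k/4}$. Better certificates are conjectured not to exist, and Cohen-Addad et al. [CdEMZ24] suggest that this is behind the gap between efficient and inefficient release.

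**Our contribution.** We show that, for average error, there is no such gap on datasets of size up to roughly $n^{3/2}$. Our algorithm never perturbs the whole tensor. It privately learns a low-dimensional subspace that nearly contains the tensor, one mode at a time, and then adds noise inside that subspace. No bound on the injective norm of a random tensor is needed.

## 2 Results

Throughout, $k\ge2$, $0<\varepsilon\le1$, $0<\delta\le1/2$, and
$$\sigma:=\sqrt{\log(2/\delta)}/\varepsilon\ge1 .$$
A dataset consists of $u_1,\dots,u_m\in\{0,1\}^n$. Two datasets are adjacent if they differ in one vector. The marginal queries are the entries of $\sum_iu_i^{\otimes k}$. As in [CdEMZ24], the *error* of an algorithm is the expected squared error of its answers, averaged over these $n^k$ entries.

**K-way marginals.** Our main result is the following. Its formal version is Theorem 6.1.

**Theorem 2.1 (K-way marginals, informal).** *There is an $(\varepsilon,\delta)$-DP algorithm for $k$-way marginals with error*
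$$O\big(k\,\sigma\, m\sqrt n\big)+\tilde O\big(k^{4/3}\sigma^{2/3}m^{4/3}\big).$$
*In time $\mathrm{poly}(m,n,k)$ it outputs a summary from which each query is answered in time $\mathrm{poly}(m,n,k)$.*

Theorem 2.2 of [CdEMZ24] gives error $O(\sigma m\,n^{k/4})$, with an extra factor $(k\log n)^{1/4}$ for odd $k$. We know of no later improvement. The table compares the guarantees for fixed $k$, suppressing $\sigma$ and logarithms.

| Algorithm | Error | Users for error $o(m^2)$ | Time |
|---|---|---|---|
| Gaussian mechanism | $n^k$ | $n^{k/2}$ | $\mathrm{poly}(m,n^k)$ |
| [DNT15] | $m\,n^{\lceil k/2\rceil/2}$ | $n^{\lceil k/2\rceil/2}$ | $\mathrm{poly}(m,n^k)$ |
| [CdEMZ24] | $m\,n^{k/4}$ | $n^{k/4}$ | $\mathrm{poly}(m,n^k)$ |
| [HR10] | $m\sqrt n$ | $\sqrt n$ | exponential in $n$ |
| Theorem 2.1 | $m\sqrt n+m^{4/3}$ | $\sqrt n$ | $\mathrm{poly}(m,n,k)$ |

The bound of [CdEMZ24] beats the Gaussian mechanism when $m\le\sigma n^{3k/4}$. For fixed $k$, the ratio of our bound to theirs is at most
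$$O\big(n^{1/2-k/4}\big)+\tilde O\Big(\big(m/(\sigma n^{3k/4})\big)^{1/3}\Big).$$
So for every $k\ge3$ we gain a polynomial factor whenever $m\le\sigma n^{3k/4-\Omega(1)}$.

The first term of Theorem 2.1 is necessary.

**Theorem 2.2 (Lower bound).** *There is an absolute constant $c>0$ such that, if $e^{-cn/k}\le\delta\le(\varepsilon/n)^2$, then every $(\varepsilon,\delta)$-DP algorithm for $k$-way marginals has, on some dataset, error*
$$\Omega\Big(\min\big\{m^2,\ \sigma m\sqrt{n/k},\ \sigma^2n^2/k^2\big\}\Big).$$

Answering zero has error at most $m^2$. Hence for fixed $k$, for such $\delta$, and for $m\le\sigma n^{3/2}/\log^{20}(mn)$, the optimal error is $\Theta(\min\{m^2,\sigma m\sqrt n\})$, and it is attained in polynomial time. Theorem 2.2 follows from known fingerprinting arguments. We include a proof so that the two bounds refer to the same error measure.

**Sparse datasets.** A dataset is $t$-sparse if every $u_i$ has at most $t$ nonzero entries. Answering zero then has error at most $(t/n)^km^2$.

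**Theorem 2.3 (Sparse datasets, informal).** *There is an $(\varepsilon,\delta)$-DP algorithm for $t$-sparse datasets, with the running time of Theorem 2.1, whose error is*
$$(t/n)^k\cdot\tilde O\big(k\,\sigma^{4/5}t^{2/5}m^{6/5}+k^{4/3}\sigma^{2/3}m^{4/3}\big).$$

Theorem 2.3 of [CdEMZ24] gives $(t/n)^k\cdot\tilde O(\sigma m\,t^{k/2})$ for fixed $k$, which is nontrivial from about $\sigma t^{k/2}$ users on. Our bound is nontrivial from $\tilde O(\sigma\sqrt t)$ users on. Up to logarithms, it is the smaller of the two for all $m\le\sigma t^{3k/2}$.

**What remains open.** Our guarantees concern average error. They do not bound the error of the worst query, or the error under an arbitrary query distribution as in [DNT15]. We also do not know whether the $m^{4/3}$ term can be avoided in polynomial time.

## 3 Related work

**K-way marginals.** The closest works are [DNT15] and [CdEMZ24], which build on the projection mechanism of [NTZ13]. For worst-case error $\alpha m$, Thaler, Ullman and Vadhan [TUV12] use $n^{O(\sqrt k\log(1/\alpha))}$ users and time. Chandrasekaran et al. [CTUW14] need only $n^{0.51}$ users for constant $\alpha$, but take time $\exp(n^{1-\Omega(1/\sqrt k)})$. Lower bounds appear in [KRSU10, BUV14].

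**Private low-dimensional structure.** Nikolov [Nik23] combined random projections with the projection mechanism, and our first step (Section 6.1) is in that spirit. Chen, Sridharan and Steurer [CSS26] recently developed a general sketch-and-decode method. Both papers concern pure DP, and both obtain optimal polynomial-time release of two-way marginals. Private principal components were used as a preprocessing step for data release in [HSVZ23].

**Tensor methods and stochastic optimization.** Our summary is a tensor train [Ose11], built by a private form of randomized range finding [HMT11, CEMMP15]. The objective in Algorithm 1 is that of convex multi-task feature learning [AEP08]. Its regularizer uses the partial transpose [Per96], a rearrangement that also underlies the spectral certificates for three-way tensors in [HSS15, BM16]. The doubling schedule follows recursive regularization [All18] and iterative localization [FKT20]. Recovery of a tensor from a few slices is known under rank and incoherence assumptions [HIKW24]; we assume neither.

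## Organization

Section 4 outlines the ideas. Section 5 proves a compression theorem for three-way tensors. Section 6 applies it to prove Theorems 2.1 and 2.3. Appendix A proves Theorem 2.2, and Appendix B states the standard facts we use.

## Notation

The symbols $O,\Omega,\Theta$ hide absolute constants unless $k$ is said to be fixed. The symbol $\tilde O$ also hides a fixed power of $\log(2mnk)$. Running times are expected numbers of real arithmetic operations, with Gaussian sampling and eigendecomposition as primitives.

**Matrices and tensors.** We write $\|\cdot\|$ for the Euclidean or spectral norm. The Frobenius, nuclear and largest-entry norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_{\max}$. We identify $y\in\mathbb R^p\otimes\mathbb R^q$ with a $p\times q$ matrix $Y$. The *partial transpose* of a matrix $X$ on $\mathbb R^p\otimes\mathbb R^q$ is
$$X^\Gamma_{(a,b),(a',b')}:=X_{(a,b'),(a',b)} .$$
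This operation preserves symmetry, traces and inner products, and it fixes $(a\otimes b)(a\otimes b)^\top$ for all vectors $a,b$.

**Sets and projections.** For a subspace $\mathcal V$, we write $\Pi_{\mathcal V}$ for the orthogonal projection onto it and $\Pi_{\mathcal V}^\perp:=I-\Pi_{\mathcal V}$. For $\mathcal V'\subseteq\mathcal V$, the orthogonal complement of $\mathcal V'$ in $\mathcal V$ is $\mathcal V\ominus\mathcal V'$. The Gaussian complexity of a set $\mathcal S$ is $\mathcal G(\mathcal S):=\mathbb E\sup_{Q\in\mathcal S}\langle Q,W\rangle$, where $W$ is standard Gaussian.

## 4 Techniques

This section is an informal overview. After rescaling, the goal is to estimate $T=\sum_ix_i^{\otimes k}$ in Frobenius norm, where $\|x_i\|\le1$.

**Compressing one mode at a time.** Consider $M=\sum_iz_ic_i^\top$ with $\|z_i\|,\|c_i\|\le1$. Let $\mathcal V$ be spanned by the top $r$ eigenvectors of $\sum_iz_iz_i^\top$. Then $\|\Pi_{\mathcal V}^\perp M\|_F^2\le m^2/r$, whatever the dimension of the $c_i$. If $z_i\in\mathbb R^d$, computing $\mathcal V$ from a noisy copy of $\sum_iz_iz_i^\top$ adds about $\sigma m\sqrt d$.

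Taking $z_i=x_i$ compresses every mode of $T$ to dimension $r$ and produces the term $\sigma m\sqrt n$. We then merge two compressed modes, compress their product back to dimension $r$, and repeat. Each merge has $d=r^2$, so it costs $m^2/r+\sigma mr$. This already leads to error about $m\sqrt n+m^{3/2}$.

**Learning from few slices.** In a merge, $z_i=a_i\otimes b_i\in\mathbb R^p\otimes\mathbb R^q$ is a product vector, so $\sum_iz_iz_i^\top$ equals its partial transpose. We exploit this by searching for $X\succeq0$, with $\|X^\Gamma\|_{\rm nuc}$ about $r$, that makes $y^\top(I+X)^{-1}y$ small on random slices $y=Mg$. About $r^2/(pq)$ slices suffice for $X$ to generalize. We therefore release only about $r^2$ numbers, and a merge costs $m^2/r+\sigma^2r^2$. Balancing these terms gives $m^{4/3}$.

**Heavy rows and columns.** Generalization requires the residual slices to be spread evenly over rows and columns. We enforce this by adding two variables $A\otimes I$ and $I\otimes B$ to $X$. At a regularized optimum, first-order optimality in $A$ and $B$ is exactly the required evenness. The price is that a small set of row and column directions is left unlearned. A recursion with polylogarithmically many calls handles those directions.

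## 5 Guarantees of private subspace compression

Fix an integer $1\le r\le m$ and set
$$L:=\lceil C_0\log(2mnk)\rceil,\qquad R:=L^2r,$$
where $C_0$ is a sufficiently large absolute constant. In particular,
$$e^L\ge(2mnkR)^{10}.\tag{1}$$

The *cost* of a Gaussian release is its squared $\ell_2$-sensitivity divided by the noise variance. By Fact B.1, total cost at most $1/(4\sigma^2)$ implies $(\varepsilon,\delta)$-DP. In this section, every vector indexed by $i\in[m]$ is a function of user $i$ and of public information, including earlier releases.

**Noisy slices.** Let $z_i,c_i$ have norm at most $1$. The procedure $\mathrm{Slices}(S,\tau)$ draws independent standard Gaussian vectors $g_1,\dots,g_S$ and sets $f_i=(\langle g_j,c_i\rangle)_{j\le S}$. It replaces $f_i$ by $0$ if $\|f_i\|>2\sqrt S$. It then releases
$$\sum_iz_if_i^\top+16\tau\sqrt S\,W,$$
where $W$ is a standard Gaussian matrix. We use three properties.

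- **(S1)** For fixed $g_1,\dots,g_S$ the sensitivity is at most $4\sqrt S$. The cost is therefore at most $1/(16\tau^2)$.
- **(S2)** By Gaussian concentration, some $f_i$ is replaced with probability at most $me^{-S/2}$. If the replacement step is omitted, the released columns are independent samples from $N(0,MM^\top+256\tau^2S\cdot I)$, where $M=\sum_iz_ic_i^\top$.
- **(S3)** The joint law of the $f_i$ depends only on the Gram matrix of the $c_i$. Given that matrix, the release can be sampled without generating the $g_j$.

The main theorem of this section is the following.

**Theorem 5.1 (Private compression).** *Let $p,q\le R$ and $\tau>0$. Let $a_i\in\mathbb R^p$, $b_i\in\mathbb R^q$ and $c_i$ have norm at most $1$, and let $M=\sum_i(a_i\otimes b_i)c_i^\top$. Algorithm 2 has cost at most $1/(16\tau^2)$ and returns a subspace $\mathcal V\subseteq\mathbb R^p\otimes\mathbb R^q$ of dimension at most $R$ with*
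$$\mathbb E\|\Pi_{\mathcal V}^\perp M\|_F^2\le O\big(L^2m^2/r+\tau^2L^{16}r^2\big).$$
*Given the Gram matrix of the $c_i$, it runs in time $\mathrm{poly}(m,R)$.*

The proof rests on a concentration bound and a learning lemma. Neither involves privacy.

### 5.1 Concentration after partial transposition

For $1\le p,q\le R$, let $s:=\lceil L^7R^2/(pq)\rceil$. For a $p\times q$ matrix $Y$, define the block-diagonal matrix
$$\Phi(Y):=\mathrm{diag}\Big(r\,(yy^\top)^\Gamma,\ \tfrac p{2L}YY^\top,\ \tfrac q{2L}Y^\top Y\Big).$$
Its dimension is at most $3R^2$.

**Lemma 5.2.** *Let $Y$ be a $p\times q$ matrix with centered, jointly Gaussian entries such that $p\|\mathbb EYY^\top\|\le v$ and $q\|\mathbb EY^\top Y\|\le v$. Let $Y_1,\dots,Y_s$ be independent copies of $Y$. With probability at least $1-e^{-L}$,*
$$\Big\|\frac1s\sum_j\Phi(Y_j)-\mathbb E\Phi(Y)\Big\|\le\frac v{16L^2}.$$

*Proof.* We may assume $v>0$. As an operator on $p\times q$ matrices, $(yy^\top)^\Gamma$ maps $Q$ to $YQ^\top Y$. Hence
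$$\big((yy^\top)^\Gamma\big)^2=YY^\top\otimes Y^\top Y.\tag{2}$$
In particular, $\|\Phi(Y)\|\le R\|Y\|^2$.

Put $h=R^2/(pq)$, so that $h\ge R/\min(p,q)$, and put $\theta=8Lv/\min(p,q)$. By Fact B.2,
$$\Pr[\|Y\|^2>\theta]\le2Re^{-4L}.$$
Let $\Phi'=\Phi(Y)\cdot\mathbf 1[\|Y\|^2\le\theta]$. Then $\|\Phi'\|\le R\theta\le8Lvh$.

When $\|Y\|^2\le\theta$, the matrix in (2) is dominated both by $\theta\,YY^\top\otimes I$ and by $\theta\,I\otimes Y^\top Y$. Also $(YY^\top)^2\preceq\theta\,YY^\top$ and $(Y^\top Y)^2\preceq\theta\,Y^\top Y$. Therefore
$$\|\mathbb E\Phi'^2\|\le\theta v\max\Big\{\frac{r^2}{\max(p,q)},\,p,\,q\Big\}\le\frac{\theta vR^2}{\max(p,q)}=8Lv^2h.$$
By Fact B.3, the average of $s$ copies of $\Phi'$ is within $v/(32L^2)$ of $\mathbb E\Phi'$, except with probability
$$6R^2\exp\big(-\Omega(s/(L^5h))\big)\le6R^2e^{-\Omega(L^2)}\le e^{-L}/2 .$$

It remains to remove the truncation. Since $s\le2R^6$, some $Y_j$ is truncated with probability at most $4R^7e^{-4L}\le e^{-L}/2$. Since $\mathbb E\|Y\|_F^2\le v$ and $Y$ is Gaussian, $\mathbb E\|Y\|_F^4\le3v^2$. Cauchy–Schwarz and (1) then give
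$$\|\mathbb E\Phi(Y)-\mathbb E\Phi'\|\le R\cdot\sqrt3\,v\cdot\sqrt{2R}\,e^{-2L}\le\frac v{32L^2}.\qquad\square$$

### 5.2 Learning all but a few rows and columns

Let $\mathcal Z$ be the cone of triples $Z=(X,A,B)$ of positive semidefinite matrices on $\mathbb R^p\otimes\mathbb R^q$, $\mathbb R^p$ and $\mathbb R^q$ respectively. Define
$$H(Z):=I+X+A\otimes I+I\otimes B,\qquad \Lambda(Z):=\mathrm{diag}\Big(\tfrac1rX^\Gamma,\ \tfrac{2L}pA,\ \tfrac{2L}qB\Big).$$
For any triple $Z$ of symmetric matrices, let $\|Z\|_\star$ be the Schatten $(1+1/L)$-norm of $\Lambda(Z)$. Since $3R^2\le e^L$,
$$\|Z\|_\star\le\|\Lambda(Z)\|_{\rm nuc}\le e\,\|Z\|_\star.\tag{3}$$

> **Algorithm 1 (Learn from slices)**
>
> **Input:** $\Delta>0$ and $L$ batches of $s$ vectors in $\mathbb R^p\otimes\mathbb R^q$.
>
> 1. Set $Z_0=0$.
> 2. For $j=0,\dots,L-1$, let $\hat F_j(Z)$ be the average of $y^\top H(Z)^{-1}y$ over batch $j$. Find $Z_{j+1}\in\mathcal Z$ minimizing $\hat F_j(Z)+2^j\Delta\|Z-Z_j\|_\star^2$ up to additive error $\Delta/(4L^2)$.
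> 3. Write $Z_L=(X,A,B)$. **Return** the spans $\mathcal V',\mathcal A',\mathcal B'$ of the top $\min(r,pq)$, $\lfloor p/(2L)\rfloor$ and $\lfloor q/(2L)\rfloor$ eigenvectors of $X$, $A$ and $B$ respectively.

The objective in step 2 is convex, because
$$y^\top H^{-1}y=\max_w\ \big(2\langle w,y\rangle-w^\top Hw\big).\tag{4}$$
Its minimizer lies in the ball $\|Z-Z_j\|_\star^2\le\hat F_j(Z_j)/\Delta$, and $H(Z)\succeq I$ on $\mathcal Z$. The ellipsoid method therefore carries out step 2 in polynomial time.

**Lemma 5.3.** *Let $\Sigma\succeq0$. Suppose that some $X^*\succeq0$ satisfies*
$$\|(X^*)^\Gamma\|_{\rm nuc}\le r\qquad\text{and}\qquad\langle\Sigma,(I+X^*)^{-1}\rangle\le\Delta .$$
*Run Algorithm 1 on independent samples from $N(0,\Sigma)$, and let $\mathcal W=\mathcal V'+\mathcal A'\otimes\mathbb R^q+\mathbb R^p\otimes\mathcal B'$. With probability at least $1-Le^{-L}$,*
$$\langle\Sigma,\Pi_{\mathcal W}^\perp\rangle\le90\Delta .$$

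*Proof.* Let $F(Z)=\langle\Sigma,H(Z)^{-1}\rangle\ge0$ and $\mu_j=2^j\Delta$. Define
$$\phi_j:=\min_{Z\in\mathcal Z}\ \big(F(Z)+\mu_j\|Z-Z_j\|_\star^2\big),$$
and let $Z_j^\circ$ be the minimizer. Put $\rho_j=\|Z_j^\circ-Z_j\|_\star$ and $\omega_j=\|Z_{j+1}-Z_j^\circ\|_\star$. The point $(X^*,0,0)$ shows that $\phi_0\le2\Delta$. We show that $\phi_j$ barely increases.

*Step 1: the gradient concentrates at $Z_j^\circ$.* Condition on the batches before batch $j$. This fixes $Z_j$ and $Z_j^\circ$. For $y\sim N(0,\Sigma)$, let $\tilde Y$ be the matrix form of $H(Z_j^\circ)^{-1}y$, which is centered Gaussian. The derivative of $y^\top H(Z)^{-1}y$ at $Z_j^\circ$ in a direction $\dot Z$ is
$$-\langle\Phi(\tilde Y),\Lambda(\dot Z)\rangle.\tag{5}$$

For a unit vector $w$, the direction $\dot Z=(0,\frac p{2L}ww^\top,0)$ is feasible and has $\|\dot Z\|_\star=1$. The penalty grows at rate at most $2\mu_j\rho_j$ in this direction. Optimality of $Z_j^\circ$ thus gives
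$$\tfrac p{2L}\,w^\top\mathbb E[\tilde Y\tilde Y^\top]w\le2\mu_j\rho_j .$$
The same argument applies to $B$. So $\tilde Y$ satisfies the hypothesis of Lemma 5.2 with $v=4L\mu_j\rho_j$. By that lemma, (3) and (5), with probability at least $1-e^{-L}$,
$$\big|\langle\nabla\hat F_j(Z_j^\circ)-\nabla F(Z_j^\circ),\dot Z\rangle\big|\le\frac{e\mu_j\rho_j}{4L}\|\dot Z\|_\star\quad\text{for all }\dot Z.\tag{6}$$
From now on assume that (6) holds for all $j<L$.

*Step 2: the potential.* At $Z_j^\circ$, the population objective has nonnegative derivative in the direction $Z_{j+1}-Z_j^\circ$. By (6), the empirical objective has derivative at least $-e\mu_j\rho_j\omega_j/(4L)$ in that direction. By convexity of $\hat F_j$ and Fact B.5, its value at $Z_{j+1}$ exceeds its value at $Z_j^\circ$ by at least
$$-\frac{e\mu_j\rho_j\omega_j}{4L}+\frac{\mu_j\omega_j^2}L .$$
By the choice of $Z_{j+1}$, this quantity is at most $\Delta/(4L^2)$. Using $\frac e4\rho_j\omega_j\le\frac12\omega_j^2+\frac14\rho_j^2$, we get
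$$2\mu_j\omega_j^2\le\mu_j\rho_j^2+\Delta/L .$$
Since $\mu_{j+1}=2\mu_j$, it follows that
$$\phi_{j+1}\le F(Z_j^\circ)+2\mu_j\omega_j^2\le\phi_j+\Delta/L.\tag{7}$$
By induction, all three quantities in (7) are at most $3\Delta$ for $j<L$. Consequently
$$\rho_j\le\sqrt3\cdot2^{-j/2}\quad(j\le L),\qquad\omega_j\le\sqrt3\cdot2^{-(j+1)/2}\quad(j<L).$$
Summing gives $\|Z_L\|_\star\le\sum_{j<L}(\rho_j+\omega_j)\le10.1$. By (3),
$$\tfrac1r\operatorname{Tr}X+\tfrac{2L}p\operatorname{Tr}A+\tfrac{2L}q\operatorname{Tr}B=\operatorname{Tr}\Lambda(Z_L)\le28.\tag{8}$$

*Step 3: rounding.* Let $w\perp\mathcal W$ be a unit vector. The $(\ell+1)$-st largest eigenvalue of a positive semidefinite matrix is at most its trace divided by $\ell+1$. So the three terms on the left of (8) bound $w^\top Xw$, $w^\top(A\otimes I)w$ and $w^\top(I\otimes B)w$ respectively. Thus $w^\top H(Z_L)w\le29$.

Every symmetric $\dot X$ satisfies $\|\dot X\|\le\|\dot X\|_F=\|\dot X^\Gamma\|_F\le\|\dot X^\Gamma\|_{\rm nuc}$. Hence, by (3) and (1),
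$$\|H(Z_L^\circ)-H(Z_L)\|\le R\,\|\Lambda(Z_L^\circ-Z_L)\|_{\rm nuc}\le eR\rho_L\le1 .$$
So $w^\top H(Z_L^\circ)w\le30\|w\|^2$ for all $w\perp\mathcal W$. Restricting the maximum in (4) to such $w$ gives $H(Z_L^\circ)^{-1}\succeq\frac1{30}\Pi_{\mathcal W}^\perp$. We conclude that
$$\langle\Sigma,\Pi_{\mathcal W}^\perp\rangle\le30F(Z_L^\circ)\le30\phi_L\le90\Delta.\qquad\square$$

### 5.3 Recursing on the remaining directions

The space $\mathcal W$ is too large to output. We keep only $\mathcal V'$ and revisit $\mathcal A'$ and $\mathcal B'$.

> **Algorithm 2 (Compress)**
>
> **Input:** $(a_i,b_i,c_i)_{i\le m}$ and $\tau>0$.
>
> Set $\Delta=m^2/r+512\tau^2L^{14}r^2$ and $\mathcal A=\mathbb R^p$. While $\mathcal A\ne\{0\}$, run the following round.
>
> 1. Set $\mathcal B=\mathbb R^q$.
> 2. While $\mathcal B\ne\{0\}$, make the following *call*.
>    - Let $z_i=\Pi_{\mathcal A}a_i\otimes\Pi_{\mathcal B}b_i$, written in orthonormal bases of $\mathcal A$ and $\mathcal B$. Let $s$ be the batch size for dimensions $\dim\mathcal A$ and $\dim\mathcal B$.
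>    - Run $\mathrm{Slices}(Ls,L\tau)$ on $(z_i,c_i)$.
>    - Run Algorithm 1 on $\Delta$ and the released columns to get $\mathcal V'\subseteq\mathcal A\otimes\mathcal B$, $\mathcal A'\subseteq\mathcal A$ and $\mathcal B'\subseteq\mathcal B$.
>    - Record $(\mathcal B,\mathcal B',\mathcal A',\mathcal V')$ and replace $\mathcal B$ by $\mathcal B'$.
> 3. Let $\mathcal A^+$ be the sum of the spaces $\mathcal A'$ recorded in this round. To each call of the round, assign the block $\mathcal E=(\mathcal A\ominus\mathcal A^+)\otimes(\mathcal B\ominus\mathcal B')$, using its recorded spaces.
> 4. Replace $\mathcal A$ by $\mathcal A^+$.
>
> **Return** $\mathcal V=\sum_{\text{calls}}\Pi_{\mathcal E}\mathcal V'$.

*Proof of Theorem 5.1.* Each call at least halves $\dim\mathcal B$, so a round has at most $\log_2R+1\le L$ calls. Hence
$$\dim\mathcal A^+\le L\cdot\frac{\dim\mathcal A}{2L}=\frac{\dim\mathcal A}2,$$
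and there are at most $L$ rounds. Every execution thus makes at most $L^2$ calls. This gives $\dim\mathcal V\le L^2r=R$. It also gives the cost bound by (S1) and the running time by (S3).

Fix a call and condition on the past. Let $U$ and $C$ have columns $z_i$ and $c_i$, so that $M':=UC^\top=\Pi_{\mathcal A\otimes\mathcal B}M$. By (S2), except with probability $me^{-L}$, the released columns coincide with independent samples from $N(0,\Sigma)$, where
$$\Sigma=M'M'^\top+256\tau^2L^3s\cdot I .$$

We check the hypothesis of Lemma 5.3 with $X^*=\frac rmUU^\top$. Each $z_i$ is a product vector, so $(X^*)^\Gamma=X^*$ and $\|(X^*)^\Gamma\|_{\rm nuc}=\operatorname{Tr}X^*\le r$. The singular value decomposition of $U$ shows that $U^\top(I+X^*)^{-1}U\preceq\frac mrI$. Since $s\cdot\dim\mathcal A\cdot\dim\mathcal B\le2L^7R^2$,
$$\langle\Sigma,(I+X^*)^{-1}\rangle\le\frac mr\|C\|_F^2+512\tau^2L^{10}R^2\le\Delta .$$
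Lemma 5.3 now shows that, except with probability $(L+m)e^{-L}$,
$$\|\Pi_{\mathcal W}^\perp M'\|_F^2\le90\Delta,\qquad\text{where }\mathcal W=\mathcal V'+\mathcal A'\otimes\mathcal B+\mathcal A\otimes\mathcal B'.\tag{9}$$

The blocks $\mathcal E$ of all calls form an orthogonal decomposition of $\mathbb R^p\otimes\mathbb R^q$. The block of a call lies in $\mathcal A\otimes\mathcal B$ and is orthogonal to both $\mathcal A'\otimes\mathcal B$ and $\mathcal A\otimes\mathcal B'$. So $\Pi_{\mathcal E}\mathcal W=\Pi_{\mathcal E}\mathcal V'$, and every vector $y$ satisfies
$$\operatorname{dist}(y,\mathcal V)^2=\sum_{\text{calls}}\operatorname{dist}(\Pi_{\mathcal E}y,\Pi_{\mathcal E}\mathcal W)^2\le\sum_{\text{calls}}\operatorname{dist}(\Pi_{\mathcal A\otimes\mathcal B}y,\mathcal W)^2 .$$
Sum this over the columns of $M$. If (9) holds in all calls, we get $\|\Pi_{\mathcal V}^\perp M\|_F^2\le90L^2\Delta$. Otherwise we use $\|M\|_F^2\le m^2$. This case contributes at most $L^2(L+m)e^{-L}m^2\le1$ to the expectation. $\square$

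## 6 K-way marginal release

We now state the formal version of Theorems 2.1 and 2.3. It holds for real vectors, and the dense case is $t=n$.

**Theorem 6.1.** *Consider datasets $x_1,\dots,x_m\in\mathbb R^n$ in which each vector has norm at most $1$ and at most $t$ nonzero entries. Let $T=\sum_ix_i^{\otimes k}$. For an integer $1\le r\le m$, put*
$$\kappa:=\min\big\{\sqrt n,\ \sqrt t\,(L^3r)^{1/4}\big\}.$$
*Algorithm 3 is $(\varepsilon,\delta)$-DP and returns a representation of a tensor $\hat T$ with*
$$\mathbb E\|\hat T-T\|_F^2\le O\big(k\sigma m\kappa+kL^2m^2/r+k^2\sigma^2L^{16}r^2\big).$$
*Computing the representation, and computing any entry of $\hat T$ from it, takes time $\mathrm{poly}(m,n,k)$.*

### 6.1 Compressing the first mode

The first mode has dimension $n$, which may exceed $R$. We treat it by applying perturb-and-project to a sketch. Let $c_i=x_i^{\otimes(k-1)}$ and $M=\sum_ix_ic_i^\top$.

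**Lemma 6.2.** *At cost at most $1/(16\sigma^2)$ and in polynomial time, one can find $\mathcal V_1\subseteq\mathbb R^n$ of dimension at most $R$ with*
$$\mathbb E\|\Pi_{\mathcal V_1}^\perp M\|_F^2\le O\big(\sigma m\kappa+\sigma m\sqrt R+m^2/r\big).$$

*Proof.* Run $\mathrm{Slices}(R,\sigma)$ on $(x_i,c_i)$ and divide by $\sqrt R$. The result is $\tilde M+16\sigma W$, where $\tilde M=\sum_ix_i\tilde f_i^\top$ and $\tilde f_i=f_i/\sqrt R$ has norm at most $2$. Let $\mathcal S$ be the set of $Q\in\mathbb R^{n\times R}$ for which there exist $X,X'$ with
$$\begin{pmatrix}X&Q\\Q^\top&X'\end{pmatrix}\succeq0,\qquad\operatorname{Tr}X\le m,\qquad\sum_{a,b}|X_{ab}|\le mt,\qquad\operatorname{Tr}X'\le4m .$$
Since $\|x_i\|_1^2\le t$, the choice $X=\sum_ix_ix_i^\top$ and $X'=\sum_i\tilde f_i\tilde f_i^\top$ shows that $\tilde M\in\mathcal S$.

Find $\hat M\in\mathcal S$ minimizing the squared distance to $\tilde M+16\sigma W$ up to additive error $1$. Let $\mathcal V_1$ be its column space. Comparing $\hat M$ with $\tilde M$ gives
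$$\|\hat M-\tilde M\|_F^2\le1+32\sigma\langle W,\hat M-\tilde M\rangle .$$
As $W$ is independent of $\tilde M$,
$$\mathbb E\|\Pi_{\mathcal V_1}^\perp\tilde M\|_F^2\le\mathbb E\|\hat M-\tilde M\|_F^2\le1+32\sigma\,\mathcal G(\mathcal S).\tag{10}$$

To bound $\mathcal G(\mathcal S)$, factor the block matrix so that $X=UU^\top$, $Q=UV^\top$ and $X'=VV^\top$. Then
$$\langle Q,W\rangle\le\|V\|_F\,\|W^\top U\|_F\le2\sqrt{m\langle X,WW^\top\rangle}\le2m\min\Big\{\|W\|,\ \sqrt{R+t\,\|WW^\top-R\cdot I\|_{\max}}\Big\}.$$
By Fact B.4 and Jensen's inequality, $\mathcal G(\mathcal S)\le O(m\kappa+m\sqrt R)$.

It remains to pass from $\tilde M$ to $M$. Let $G$ be the Gram matrix of the $c_i$, and let $\hat G$ be the Gram matrix of the $\tilde f_i$ before any replacement. Then $\hat G$ is the sample covariance of $R$ independent draws from $N(0,G)$. Multiply these draws by $(G+\frac mrI)^{-1/2}$. The resulting covariance has norm at most $1$ and trace at most $r$. Apply Fact B.6 with $u=rL$, so that the deviation is $O(L^{-1/2})\le1/2$. With probability at least $1-e^{-L}$ we obtain
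$$G\preceq2\hat G+\tfrac mrI .$$

Suppose this holds and no $f_i$ is replaced. Let $P$ be the Gram matrix of the vectors $\Pi_{\mathcal V_1}^\perp x_i$. Then
$$\|\Pi_{\mathcal V_1}^\perp M\|_F^2=\langle P,G\rangle\le2\langle P,\hat G\rangle+\tfrac mr\operatorname{Tr}P\le2\|\Pi_{\mathcal V_1}^\perp\tilde M\|_F^2+m^2/r .$$
The complementary event contributes at most $m^2(e^{-L}+me^{-R/2})\le1$ to the expectation. Together with (10), this proves the lemma. $\square$

### 6.2 Putting the pieces together

> **Algorithm 3 (Compress-and-perturb)**
>
> **Input:** $x_1,\dots,x_m$ and $k,t,r,\varepsilon,\delta$.
>
> 1. Compute $\mathcal V_1$ by Lemma 6.2, and set $b_i=\Pi_{\mathcal V_1}x_i$.
> 2. For $j=2,\dots,k$, run Algorithm 2 with $\tau=\sigma\sqrt k$ on the triples
> $$a_i=\Pi_{\mathcal V_{j-1}}x_i^{\otimes(j-1)}\in\mathcal V_{j-1},\qquad b_i\in\mathcal V_1,\qquad c_i=b_i^{\otimes(k-j)},$$
> where $c_i=1$ if $j=k$. Call the result $\mathcal V_j\subseteq\mathcal V_{j-1}\otimes\mathcal V_1$.
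> 3. **Return** $\hat T=\Pi_{\mathcal V_k}T+8\sigma W$, where $W$ is standard Gaussian in $\mathcal V_k$.

*Proof of Theorem 6.1.*

*Privacy.* Step 1 has cost at most $1/(16\sigma^2)$ by Lemma 6.2. So does step 2 in total, by Theorem 5.1. So does step 3, whose sensitivity is at most $2$. Every subspace is computed from the releases alone, so Fact B.1 applies.

*Error.* Let $T_j$ be the projection of $T$ onto $\mathcal V_j\otimes\mathcal V_1^{\otimes(k-j)}$. These spaces decrease with $j$, so by orthogonality
$$\|\hat T-T\|_F^2=\|T-T_1\|_F^2+\sum_{j=2}^k\|T_{j-1}-T_j\|_F^2+64\sigma^2\|W\|_F^2 .$$
We bound the three parts in turn.

- The operator $I-\Pi_{\mathcal V_1}^{\otimes k}$ is dominated by the sum of the $k$ commuting projections that apply $\Pi_{\mathcal V_1}^\perp$ to a single mode. Since $T$ is symmetric, $\|T-T_1\|_F^2$ is at most $k$ times the quantity bounded in Lemma 6.2.
- In iteration $j$, the matrix $\sum_i(a_i\otimes b_i)c_i^\top$ is a flattening of $T_{j-1}$. Projecting its columns onto $\mathcal V_j$ gives $T_j$. By Theorem 5.1, $\mathbb E\|T_{j-1}-T_j\|_F^2\le O(L^2m^2/r+k\sigma^2L^{16}r^2)$.
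- The last part has expectation at most $64\sigma^2R$.

Adding these and using $\sigma m\sqrt R\le m^2/R+\sigma^2R^2$ gives the stated bound.

*Running time.* Store an orthonormal basis of $\mathcal V_1$. For $j\ge2$, store an orthonormal basis of $\mathcal V_j$, written in the product basis of $\mathcal V_{j-1}\otimes\mathcal V_1$. This is a matrix of size at most $R^2\times R$. For any vectors $v_1,\dots,v_j$,
$$\Pi_{\mathcal V_j}(v_1\otimes\dots\otimes v_j)=\Pi_{\mathcal V_j}\big(\Pi_{\mathcal V_{j-1}}(v_1\otimes\dots\otimes v_{j-1})\otimes\Pi_{\mathcal V_1}v_j\big),$$
so the coordinates of this projection can be computed recursively in polynomial time. Applied to the $x_i$, this yields the $a_i$ and $\Pi_{\mathcal V_k}T$. Applied to standard basis vectors, it yields any entry of $\hat T$ as an inner product in $\mathcal V_k$. The Gram matrices needed for (S3) have entries $\langle x_i,x_{i'}\rangle^{k-1}$ and $\langle b_i,b_{i'}\rangle^{k-j}$. $\square$

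*Proof of Theorems 2.1 and 2.3.* Apply Theorem 6.1 to $x_i=u_i/\sqrt t$, with $t=n$ in the dense case, and answer with $t^{k/2}\hat T$. The error is $(t/n)^k\,\mathbb E\|\hat T-T\|_F^2$. Put
$$r_1=\Big(\frac{m^2}{k\sigma^2L^{14}}\Big)^{1/3},\qquad r_2=\Big(\frac m{\sigma\sqrt t}\Big)^{4/5}.$$
Let $\bar r=r_1$ for Theorem 2.1 and $\bar r=\min(r_1,r_2)$ for Theorem 2.3. In both cases $\bar r\le m$. If $\bar r<1$, we take $\hat T=0$, for which $\|\hat T-T\|_F^2\le m^2\le m^2/\bar r$. Otherwise we take $r=\lfloor\bar r\rfloor$.

For $r\le r_1$, the third term in Theorem 6.1 is at most the second. For $r\le r_2$, the first term is at most the second. So $\mathbb E\|\hat T-T\|_F^2$ is $O(k\sigma m\sqrt n+kL^2m^2/\bar r)$ for Theorem 2.1, and $O(kL^2m^2/\bar r)$ for Theorem 2.3. Finally,
$$\frac{kL^2m^2}{r_1}=k^{4/3}\sigma^{2/3}m^{4/3}L^{20/3},\qquad\frac{kL^2m^2}{r_2}=k\,\sigma^{4/5}t^{2/5}m^{6/5}L^2.\qquad\square$$

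**Remark 6.3 (Other queries).** The bound of Theorem 2.1 also holds for parity queries, by applying Theorem 6.1 to vectors in $\{\pm1/\sqrt n\}^n$. It holds for marginals with negated features, by appending to each $u_i$ its complement.

## Appendix A. A matching lower bound

We combine three known ideas: the fingerprinting identity of [DSSUV15], the replication of users from [SU16], and the embedding of many independent instances in one dataset from [BUV14].

Let $\ell=\log(1/\delta)$, and let $d$ be the power of two with $n/(16k)<d\le n/(8k)$. If $c$ is small enough, the hypothesis of Theorem 2.2 ensures that
$$g_0:=\lfloor\ell/(2\varepsilon)\rfloor\ge1,\qquad N_0:=\big\lfloor\sqrt{d/\ell}\,/36\big\rfloor\ge1 .$$
For $1\le N\le N_0$, a *random group* is drawn as follows. Pick $\mu$ uniformly from $[-1,1]^d$. Then pick independent $z_1,\dots,z_N\in\{\pm1\}^d$, each with independent coordinates and mean $\mu$. Let $\bar z$ be their average.

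**Lemma A.1.** *Let $f:(\{\pm1\}^d)^N\to[-1,1]^d$ be randomized. Suppose that*
$$\Pr[f(z)\in E]\le\delta^{-1/2}\Pr[f(z')\in E]+1/n$$
*for all events $E$ and all $z,z'$ differing in one vector. Then, on a random group, $\mathbb E\|f-\bar z\|^2\ge d/6$.*

*Proof.* Fix a coordinate $a$ and let $\psi(x)=\mathbb E[f_a\mid\mu_a=x]$. Differentiating the product distribution gives
$$(1-x^2)\psi'(x)=\mathbb E\Big[f_a\sum_i(z_{ia}-x)\ \Big|\ \mu_a=x\Big].$$
Integrating by parts over $[-1,1]$, we get $\mathbb E[f_a\sum_i(z_{ia}-\mu_a)]=2\,\mathbb E[f_a\mu_a]$. Put $\xi_i=\langle f,z_i-\mu\rangle$. Since $\mathbb E\|\bar z\|^2\ge\mathbb E\|\mu\|^2=d/3$,
$$\mathbb E\|f-\bar z\|^2\ge\frac d3-2\,\mathbb E\langle f,\mu\rangle-2\,\mathbb E\langle f,\bar z-\mu\rangle=\frac d3-\Big(1+\frac2N\Big)\sum_i\mathbb E\xi_i .$$

Let $f'$ be the output when $z_i$ is replaced by a fresh sample. Given $\mu$, it is independent of $z_i$. Hoeffding's inequality gives $\Pr[\langle f',z_i-\mu\rangle>\sqrt{2d\ell}]\le\delta$. The hypothesis on $f$ then gives
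$$\Pr[\xi_i>\sqrt{2d\ell}]\le\sqrt\delta+1/n\le2/n .$$
As $\xi_i\le2d$ always, $\mathbb E\xi_i\le\sqrt{2d\ell}+4d/n\le2\sqrt{d\ell}$. Hence
$$\mathbb E\|f-\bar z\|^2\ge d/3-6N\sqrt{d\ell}\ge d/6.\qquad\square$$

*Proof of Theorem 2.2.* Set
$$g=\min(g_0,m),\qquad N=\min(N_0,\lfloor m/g\rfloor),\qquad J=\min(d,\lfloor m/(gN)\rfloor).$$
Then $gN=\Theta(\min\{m,\sigma\sqrt d\})$, and so
$$J(gN)^2=\Omega\big(\min\{m^2,\ \sigma m\sqrt d,\ \sigma^2d^2\}\big).\tag{11}$$

Let $h_1,\dots,h_J$ be distinct rows of a $d\times d$ Hadamard matrix, and draw $J$ independent random groups. For a sign vector $v$, let $v^+$ and $v^-$ be the indicators of its positive and negative entries. For each vector $z$ in group $j$, the dataset contains $g$ copies of
$$(h_j^+,h_j^-,z^+,z^-,1,\dots,1)\in\{0,1\}^n .$$
The remaining users are zero vectors.

A *block* of queries is specified by an ordered pair of distinct positions among the $k$, together with a choice of one of the last $n-4d$ features for each other position. Within a block, the first position of the pair ranges over the first $2d$ features and the second ranges over the next $2d$. Distinct blocks are disjoint, and their number is
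$$k(k-1)(n-4d)^{k-2}\ge k^2n^{k-2}/4 .$$

Fix a block and let $M=gN\sum_jh_j\bar z_j^\top$, where $\bar z_j$ is the average of group $j$. Each entry of $M$ is a signed sum of four queries of the block, and different entries use disjoint quadruples. The algorithm's answers thus give an estimate $\hat M$ such that $\|\hat M-M\|_F^2$ is at most four times the total squared error on the block.

Let $f_j$ be $\hat M^\top h_j/(dgN)$, clipped coordinatewise to $[-1,1]$. The vectors $h_j/\sqrt d$ are orthonormal, so
$$\|\hat M-M\|_F^2\ge d\,(gN)^2\sum_j\|f_j-\bar z_j\|^2 .$$
Changing one vector of group $j$ changes $g$ users. We have $e^{g\varepsilon}\le\delta^{-1/2}$ and $\delta e^{g\varepsilon}/\varepsilon\le1/n$. By group privacy (Fact B.1), $f_j$ satisfies the hypothesis of Lemma A.1 for every fixing of the other groups.

Each block therefore has expected total squared error at least $Jd^2(gN)^2/24$. Summing over blocks and dividing by $n^k$ gives error $\Omega(J(gN)^2)$ on the random dataset, and hence on some fixed dataset. Since $d=\Theta(n/k)$, the theorem follows from (11). $\square$

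## Appendix B. Background

### B.1 Differential privacy

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$.

**Fact B.1.**

*(Composition [BS16].)* Consider adaptively chosen Gaussian releases whose costs are bounded by fixed numbers summing to $2\rho$. Their joint output, and any post-processing of it, is $\big(\rho+2\sqrt{\rho\log(1/\delta)},\,\delta\big)$-DP. In particular, total cost at most $1/(4\sigma^2)$ gives $(\varepsilon,\delta)$-DP.

*(Group privacy.)* If $\mathcal M$ is $(\varepsilon,\delta)$-DP and $D,D'$ differ in $g$ users, then iterating the definition gives
$$\Pr[\mathcal M(D)\in E]\le e^{g\varepsilon}\Pr[\mathcal M(D')\in E]+\delta e^{g\varepsilon}/\varepsilon .$$

### B.2 Matrix toolkit

**Fact B.2 (Gaussian series [Tro15, Theorem 4.1.1]).** Let $Y$ be a $p\times q$ matrix with centered, jointly Gaussian entries, and let $v_0=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}$. Then for $x>0$,
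$$\Pr[\|Y\|\ge x]\le(p+q)\,e^{-x^2/(2v_0)} .$$

**Fact B.3 (Matrix Bernstein [Tro15, Theorem 6.1.1]).** Let $Q_j$ be independent, centered, symmetric $d\times d$ matrices with $\|Q_j\|\le b$ and $\|\sum_j\mathbb EQ_j^2\|\le v_0$. Then for $x>0$,
$$\Pr\Big[\Big\|\sum_jQ_j\Big\|\ge x\Big]\le2d\exp\Big(-\frac{x^2/2}{v_0+bx/3}\Big).$$

**Fact B.4 (Gaussian matrices; see [Ver18]).** A standard Gaussian $W\in\mathbb R^{n\times R}$ satisfies $\mathbb E\|W\|\le\sqrt n+\sqrt R$ and
$$\mathbb E\|WW^\top-R\cdot I\|_{\max}\le O\big(\sqrt{R\log(2n)}+\log(2n)\big).$$
The second bound is the scalar Bernstein inequality for sub-exponential variables, with a union bound over the entries.

**Fact B.5 (Uniform convexity [BCL94]).** For the Schatten $\nu$-norm with $1<\nu\le2$,
$$\tfrac12\big(\|U+V\|_\nu^2+\|U-V\|_\nu^2\big)\ge\|U\|_\nu^2+(\nu-1)\|V\|_\nu^2 .$$
Let $\psi(x)=\|U+xV\|_\nu^2$. The inequality says that $\psi(x)-(\nu-1)x^2\|V\|_\nu^2$ is midpoint convex, and hence convex. Therefore
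$$\psi(1)\ge\psi(0)+\psi'(0^+)+(\nu-1)\|V\|_\nu^2 .$$

**Fact B.6 (Sample covariance [KL17]).** Let $\hat\Theta$ be the average of $yy^\top$ over $R$ independent draws $y\sim N(0,\Theta)$. Suppose $\|\Theta\|\le1$ and $\operatorname{Tr}\Theta\le u$, where $1\le u\le R$. Then, with probability at least $1-e^{-u}$,
$$\|\hat\Theta-\Theta\|\le O\big(\sqrt{u/R}\big).$$
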